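# Deep Neural Networks with General Activations: Super-Convergence in Negative Sobolev Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

For a wide range of activation functions, networks of width $N$ and depth $L$ approximate functions in $W^{n,\infty}$ at the rate $(NL)^{-2(n-m)/d}$ in $W^{m,p}$, $0\le m<n$, up to logarithms. This paper asks what happens for $m=-s<0$, where a network may oscillate wildly and still be accurate on average. We show that the rate $(NL)^{-2(n+s)/d}$ holds for every $s>0$, and we prove lower bounds with no restriction on the weights. For piecewise linear activations, the rate is exact at fixed width and optimal up to a logarithmic factor in general. The proof shows that integrals of these networks obey the same VC-dimension bound as point values. For the other common activations, the classical lower bounds extend to $s<1-1/p$. Finally, for the sine activation, $d+4$ neurons approximate every continuous function to arbitrary accuracy in every negative norm, although the same architecture fails in the uniform norm.

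## 1 Introduction

When deep neural networks are used for partial differential equations (PDEs), the relevant error is often an error in averages. For example, let $u_f$ solve

$$-\Delta u=f\ \text{ in }\Omega=[0,1]^d,\qquad u=0\ \text{ on }\partial\Omega .$$

If the source $f$ is replaced by a network $\phi$, then

$$c\,\|f-\phi\|_{H^{-1}(\Omega)}\le\|u_f-u_\phi\|_{H^1(\Omega)}\le C\,\|f-\phi\|_{H^{-1}(\Omega)} .$$

Negative norms also measure the error in moments and smoothed observations. For finite elements, they are a classical source of superconvergence [4].

Yang and He [19] proved that networks with general activations attain the *super-convergence* rate $(NL)^{-2(n-m)/d}$ in $W^{m,\infty}$ for $0\le m<n$, using width $O(N\log N)$ and depth $O(L\log L)$. We ask whether this formula remains correct for $m<0$.

There is reason to expect a faster rate. Known lower bounds count the sign patterns of a network, or of its derivatives, at finitely many points [16, 20]. A negative norm does not control these signs. A mean-zero sawtooth with $2^L$ teeth needs only depth $O(L)$ and is exponentially small in $W^{-s,p}$. A local average of a deep network therefore combines exponentially many of its values, which may be arbitrarily large and nearly cancel. The question is whether this averaging adds approximation power.

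Fix integers $n,d\ge1$, a real number $s>0$, and $1\le p\le\infty$. Let $\mathcal N_\sigma(N,L)$ denote the $\sigma$-networks with at most $L$ hidden layers of at most $N$ neurons each, with arbitrary real parameters. Set

$$\mathcal E(N,L)=\sup_{\|f\|_{W^{n,\infty}(\Omega)}\le1}\ \inf_{\phi\in\mathcal N_\sigma(N,L)}\|f-\phi\|_{W^{-s,p}(\Omega)} .$$

We use one condition for the upper bound and another for the lower bounds.

**Condition 1 (ReLU emulation).** There are $N_*,L_*$ such that, on every bounded interval, ReLU is a uniform limit of networks in $\mathcal N_\sigma(N_*,L_*)$.

This is the $L^\infty$ part of property (ii) in [19], so it holds for the activations treated there.

**Condition 2 (Piecewise structure).** The function $\sigma$ is continuous, and finitely many breakpoints (possibly none) divide $\mathbb R$ into intervals on which one of the following holds:

- **(L)** every piece of $\sigma$ is affine;
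- **(R)** every piece is rational;
- **(P)** every piece is Pfaffian. That is, it is a polynomial in $t,g_1(t),\dots,g_r(t)$, where the functions $g_j:\mathbb R\to\mathbb R$ satisfy $g_j'=P_j(t,g_1,\dots,g_j)$ with polynomials $P_j$.

To each type we attach its classical VC-dimension bound [2, 3, 7, 8]:

$$\mathcal H=\begin{cases}N^2L^2\min\{N,\log(2NL)\}&\text{for type (L)},\\ N^2L^2\min\{N,L\log(2N)\}&\text{for type (R)},\\ N^6L^4&\text{for type (P)}.\end{cases}$$

**Theorem 1.** *Suppose that $\sigma$ satisfies Condition 1. There are $C,N_0,L_0$ such that, for all $N\ge N_0$ and $L\ge L_0$,*

$$\mathcal E(N,L)\le C\,(NL)^{-2(n+s)/d}.$$

*The approximating networks can be chosen to satisfy $\|f-\phi\|_{L^\infty(\Omega)}\le C(NL)^{-2n/d}$ as well.*

Our main result is the converse.

**Theorem 2.** *Suppose that $\sigma$ satisfies Condition 2 and that one of the following holds:*

- *(a) $\sigma$ is of type (L);*
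- *(b) $s<1-1/p$;*
- *(c) the infimum defining $\mathcal E$ is restricted to networks with $\|\phi\|_{L^2(\Omega)}\le2^L$.*

*Then there is $c>0$ such that, for all $N,L\ge1$,*

$$\mathcal E(N,L)\ge c\,\mathcal H^{-(n+s)/d}.$$

In particular, ReLU networks of any sufficiently large fixed width satisfy

$$\mathcal E(N,L)\asymp L^{-2(n+s)/d}\qquad\text{for all }s>0,\ 1\le p\le\infty .$$

The same holds for Softsign and $\mathrm{ReLU}^k$ in cases (b) and (c).

For the sine activation, averaging does add approximation power.

**Theorem 3.** *For every $f\in C(\Omega)$ and $\varepsilon>0$, there is a network*

$$\phi(x)=A\sin\Big(\frac\pi4+\sum_{k=1}^{d+3}c_k\sin(w_k\cdot x+b_k)\Big)$$

*with $\|f-\phi\|_{W^{-s,p}(\Omega)}\le\varepsilon$.*

*For every fixed $N$, the corresponding statement is false for sine networks with one hidden layer of size $N$. It is also false in the uniform norm for sine networks with hidden layers of sizes $N$ and $1$.*

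Section 2 discusses particular activations and earlier work, and Section 3 collects the counting tools. Sections 4, 5 and 6 prove Theorems 1, 2 and 3, respectively.

## 2 Further Discussions

### 2.1 Activation functions satisfying the two conditions

Table 1 summarizes the results for unrestricted networks. Every activation listed satisfies the upper bound $(NL)^{-2(n+s)/d}$. The conditions are checked in Appendix A.

| Type | Activations | Range of the lower bound | Comparison with the upper bound |
|---|---|---|---|
| (L) | ReLU, LeakyReLU, HardTanh, HardSigmoid | all $s>0$ | exact at fixed width; within a logarithmic factor in general |
| (R) | Softsign, $\mathrm{ReLU}^k$ | $s<1-1/p$ | exact at fixed width; within a logarithmic factor at fixed depth |
| (P) | Sigmoid, Tanh, arctan, Softplus, SiLU, dSiLU, Mish, GELU, SRS, ELU, CELU, SELU | $s<1-1/p$ | both algebraic, with different exponents |

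*Table 1: Super-convergence in $W^{-s,p}(\Omega)$.*

The gap in the last row comes from the Karpinski–Macintyre bound [8], which leaves the same gap in $L^p$.

### 2.2 Related Work

Super-convergence for ReLU networks goes back to Yarotsky [22] and was developed in [11, 16, 21]. Zhang, Lu and Zhao [25] transferred uniform rates to other activations. Norms of positive order are treated in [19, 20].

The closest work on negative norms is [26, Section 3.4]. It shows that cancellation within cells improves the depth rate of narrow ReLU networks for $W^{1,p}$ targets. To our knowledge, the optimal rate and lower bounds for unrestricted weights have not been established before.

Theorem 1 follows from the uniform rate of Yunfei Yang [21] by a finite-difference argument. Our lower bounds build on the general-position method of Warren [18], its use in [8], and the layer-by-layer count of [2, 3]. The new steps are a count of sign patterns of integrals (Proposition 6) and a covering bound for networks controlled only in a negative norm (Proposition 9).

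Arbitrary accuracy at fixed size is known for specially designed activations [5, 10, 12] and for networks that use both $\sin$ and $\arcsin$ [23]. Yarotsky [24] studies the difference between fitting finite sets and approximating uniformly. Theorem 3 borrows from [23] the storage of data in an irrational winding. We combine it with stationary phase and with fast periodic variables, as used in homogenization [1].

## 3 Preliminaries

We use the following notation.

**1.** The exponent $q$ is conjugate to $p$. Constants $c,C$ depend only on $\sigma,d,n,s,p$ and may change from line to line.

**2.** A network has at most $U=NL$ neurons and at most $W=(d+3)N^2L$ parameters. Each of the three choices of $\mathcal H$ satisfies

$$W\log W+WL\log(2N)\le C\mathcal H. \tag{1}$$

In counting arguments we fix the depth, give every layer $N$ neurons, and write $\phi_\theta$ with $\theta\in\mathbb R^W$, allowing unused coordinates. Summing over depths costs a factor $O(L)$, which is absorbed in $2^{C\mathcal H}$.

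**3.** Under Condition 2, a *pattern* $\pi$ assigns one of the intervals to each neuron. There are at most $2^{CU}$ patterns. Using at each neuron the formula for its assigned interval gives the *frozen* pre-activations and the frozen output $\phi_\pi(x,\theta)$. If every frozen pre-activation lies in its closed interval, then the frozen values equal the true ones, by induction over the layers.

**Definition (Negative Sobolev norms).** For $g\in L^\infty(\Omega)$, let

$$\|g\|_{W^{-s,p}(\Omega)}=\sup\Big\{\int_\Omega g\psi:\ \psi\in C_c^\infty((0,1)^d),\ \|\psi\|_{W^{s,q}(\mathbb R^d)}\le1\Big\}.$$

For noninteger $s$ we use the Slobodeckij norm, or the Hölder norm if $q=\infty$.

By shrinking toward the center of $\Omega$ and mollifying, we may also test with any $C^{\lceil s\rceil}$ function that vanishes outside $\Omega$. If $q<\infty$, we may test with any $W^{s,q}$ function that vanishes outside $\Omega$.

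A *Pfaffian chain* on $\mathbb R^w$ is a list of analytic functions in which every partial derivative of the $j$-th function is a polynomial in the variables and the first $j$ functions. We quote three classical bounds.

**Lemma 4.**

1. *[14, 18] Any $P$ polynomials of degree at most $D$ on $\mathbb R^w$ have at most $(CPD)^w$ sign vectors in $\{-,0,+\}^P$.*
2. *[13] A common zero set of such polynomials has at most $(2D)^w$ connected components.*
3. *[9; 6, Corollary 3.3] Consider polynomials in the variables and in a Pfaffian chain of length $\ell$ on $\mathbb R^w$. If they and the polynomials defining the chain have degree at most $D$, then their common zero set has at most $2^{\ell^2+1}(4wD)^{w+\ell}$ connected components.*

The next lemma is a version of Warren's argument that counts only those families of sets that have a common point.

**Lemma 5.** *Let $R_1,\dots,R_P\subset\mathbb R^W$ each be defined by at most $t$ inequalities $F>0$, with $F\in C^\infty(\mathbb R^W)$. Suppose that every common level set of at most $W$ of these functions has at most $B$ components. Let $T$ be the number of index sets $I$, including the empty one, with $|I|\le W$ and $\bigcap_{i\in I}R_i\ne\emptyset$. Then the membership vector $(1_{R_i}(\theta))_{i\le P}$ takes at most $BT(2et)^W$ values.*

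*Proof.* Choose one point for each value. Replace each inequality $F>0$ by $F\ge\eta_F$, with a separate $\eta_F>0$ for every occurrence. This gives closed sets $R_i'\subset R_i$. Call a constraint of $R_i'$ *active* at $\theta$ if $\theta\in R_i'$ and $F(\theta)=\eta_F$. This is a closed condition on $\theta$.

For small $\eta_F$, the chosen points keep their memberships and have no active constraints. By Sard's theorem, we may also assume that at every point the functions with $F=\eta_F$ have independent gradients. Thus at most $W$ constraints are active at any point.

Let $G$ be the open set where no constraint is active. Membership in each $R_i'$ is locally constant on $G$, so it suffices to count the components of $G$.

Suppose that exactly $k$ constraints are active at $z$. Near $z$ no others are active, and the $k$ functions $F-\eta_F$ form part of a coordinate system. In a small coordinate box, the $2^k$ open orthants lie in $G$ and have dense union. Hence

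$$\text{every component of }G\text{ whose closure contains }z\text{ contains one of these orthants.} \tag{2}$$

Given a component $V$, choose $z\in\overline V$ with the largest number of active constraints, and call their set $S$. Let $Y$ be the component through $z$ of $\{F=\eta_F\text{ for all }F\in S\}$. The set

$$Y'=\{y\in Y\cap\overline V:\text{ all constraints in }S\text{ are active at }y\}$$

is closed.

It is also open in $Y$. At $y\in Y'$, the active set is exactly $S$, by maximality. The remaining inequalities of the sets $R_i'$ involved in $S$ are therefore strict at $y$, so $S$ stays active at nearby points of $Y$. These points lie in the closure of every orthant, and hence in $\overline V$ by (2). It follows that $Y'=Y$.

Applying (2) at one fixed point of $Y$ shows that at most $2^W$ components $V$ give the same pair $(S,Y)$. The sets $R_i$ involved in $S$ all contain $z$. So there are at most $T\sum_{k\le W}\binom{tW}{k}\le T(et)^W$ choices of $S$, and at most $B$ choices of $Y$ for each. ∎

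## 4 Construction of Deep Networks for $W^{-s,p}$-Approximation

We write $f$ as a differential operator applied to a smoother function, approximate that function uniformly, and take finite differences of the network.

Let $\mathcal C^r=B^r_{\infty,\infty}$ be the Hölder–Zygmund space. We use the following case of the main result of [21]: for $r>0$ and all sufficiently large $N',L'$, every $u\in\mathcal C^r$ on a fixed cube is uniformly within $C\|u\|_{\mathcal C^r}(N'L')^{-2r/d}$ of a ReLU network of width $N'$ and depth $L'$.

*Proof of Theorem 1.* Extend $f$ to $W^{n,\infty}(\mathbb R^d)\subset\mathcal C^n(\mathbb R^d)$ with norm at most $C$. Fix $k>s$ divisible by $4$. The operator $1+\sum_i\partial_i^k$ has the elliptic symbol $1+\sum_i\xi_i^k$. By the multiplier and lifting theorems [17, Sections 2.3.7–2.3.8],

$$f=u+\sum_{i=1}^d\partial_i^ku,\qquad\|u\|_{\mathcal C^{n+k}}\le C .$$

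Put $h=(N'L')^{-2/d}$, and choose a ReLU network $v$ with $|u-v|\le Ch^{n+k}$ on $[-2,3]^d$.

Let $\beta$ be the $k$-fold convolution of $1_{[0,1]}$. Choose $\kappa=\sum_{j=0}^{n+k}a_j\beta(\cdot-j)$ with integral one and vanishing moments of orders $1,\dots,n+k$. These conditions reduce to a Vandermonde system for the $a_j$. Define

$$S_iw(x)=\int\kappa(t)\,w(x-hte_i)\,dt .$$

This operator reproduces polynomials of degree at most $n+k$. Local polynomial approximation therefore gives

$$\|w-S_iw\|_\infty\le Ch^r\|w\|_{\mathcal C^r},\qquad0<r\le n+k .$$

Since $\kappa^{(k)}$ is a finite combination of point masses,

$$\phi=v+\sum_{i=1}^d\partial_i^kS_iv$$

is a linear combination of boundedly many translates of $v$. It is thus a ReLU network of width $CN'$ and depth $L'$. For small $h$, on $[-1,2]^d$ we have

$$f-\phi=(u-v)+\sum_i\partial_i^k(u-S_iv),\qquad|u-S_iv|\le Ch^{n+k}. \tag{3}$$

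Moreover,

$$\partial_i^k(u-S_iv)=(1-S_i)\partial_i^ku+\partial_i^kS_i(u-v).$$

Both terms are $O(h^n)$, so $|f-\phi|\le Ch^n$ on this cube.

Let $\psi$ be a test function with $\|\psi\|_{W^{s,q}}\le1$. The embedding $W^{s,q}\subset B^s_{q,\infty}=(L^q,W^{k,q})_{s/k,\infty}$, followed by a fixed cutoff, gives $\psi=\psi_0+\psi_1$ with supports in $(-1,2)^d$ and

$$\|\psi_0\|_{L^1}\le Ch^s,\qquad\|\psi_1\|_{W^{k,1}}\le Ch^{s-k}.$$

We use the uniform bound for $\psi_0$ and integrate by parts in (3) for $\psi_1$. This yields

$$\Big|\int(f-\phi)\psi\Big|\le Ch^nh^s+Ch^{n+k}h^{s-k}\le Ch^{n+s}.$$

Finally, replace every ReLU by one sufficiently accurate network from Condition 1. By induction over the layers, this changes $\phi$ arbitrarily little in $L^\infty(\Omega)$. The width and depth grow by constant factors. Taking $N'$ and $L'$ proportional to $N$ and $L$ completes the proof. ∎

## 5 Lower Bounds for $W^{-s,p}$-Approximation

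### 5.1 Integrals of piecewise linear networks

**Proposition 6.** *Let $\sigma$ be of type (L). For $i\le M$, let $Q_i$ be a box, $\psi_i$ a polynomial of degree at most $r$, and $t_i\in\mathbb R$. As $\phi$ ranges over $\mathcal N_\sigma(N,L)$, the vector*

$$\Big(1\Big[\int_{Q_i}\phi\,\psi_i>t_i\Big]\Big)_{i\le M}$$

*takes at most $M^{2W}2^{C\mathcal H}$ values, where $C$ may also depend on $r$. In particular, these tests have VC dimension $O(WL\log W)$.*

*Proof.* **Step 1: reduction to simple polytopes.** The frozen functions are affine in $x$ and polynomial of degree at most $L+1$ in $\theta$. Let $P_{i,\pi}(\theta)$ be the set of $x\in Q_i$ at which every frozen pre-activation lies in its closed interval. It is a polytope defined by at most $2U+2d$ inequalities $\ell_j(x,\theta)\ge0$. These polytopes cover $Q_i$, and $\phi_\theta=\phi_\pi$ on $P_{i,\pi}(\theta)$.

Call $\theta$ *generic* if, at every point of every $P_{i,\pi}(\theta)$, the vanishing $\ell_j$ have independent $x$-gradients.

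Generic parameters are dense. To see this, fix the weights and a pattern. The gradients do not depend on the biases. The map from the hidden biases to the constant terms of the frozen pre-activations is an affine bijection, because it is triangular with unit diagonal. Constraints that vanish together include at most one per neuron and at most one per coordinate of the box. Any dependence among their gradients must therefore involve a neuron. Their simultaneous vanishing then imposes a nontrivial affine equation on the biases, and there are only finitely many such equations.

Choose one parameter for each vector to be counted. Raise the $t_i$ slightly to remove ties, and then perturb the chosen parameters to generic ones. The vectors do not change. For generic $\theta$, the nonempty polytopes in $Q_i$ are simple and $d$-dimensional, and their interiors are disjoint.

**Step 2: counting combinatorial types.** A *corner* is a tuple $v=(i,\pi,S,\epsilon)$, where $S$ is a set of $d$ constraints of $P_{i,\pi}$ and $\epsilon=\pm1$. Let $\Delta_v(\theta)$ be the determinant of their gradients, in a fixed order. When it is nonzero, let $x_v(\theta)$ be their common zero. Define

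$$R_v=\big\{\theta:\ \epsilon\Delta_v>0,\ \ \epsilon\Delta_v\,\ell_j(x_v,\theta)>0\text{ for all }j\notin S\big\}.$$

By Cramer's rule, these are polynomial inequalities of degree at most $CL$. For generic $\theta$, the corners with $\theta\in R_v$ list exactly the vertices of all the polytopes, together with their orientations. We call this list the *type* of $\theta$.

Suppose that $\theta\in R_{v_1}\cap\dots\cap R_{v_k}$ with $k\le W$. Near each $x_{v_j}(\theta)$ there is a point $y_j$ at which all constraints of the corresponding polytope are strict. Hence $\pi_1,\dots,\pi_k$ are the true patterns of one network at $k$ points.

We count these tuples of patterns as $(\theta,y_1,\dots,y_k)$ ranges over a space of dimension at most $(d+1)W$. Once the patterns of the earlier layers are fixed, those of the next layer are determined by the signs of at most $CWN$ polynomials of degree at most $L+1$. Lemma 4(1) gives at most $W^{CW}$ choices per layer, and so at most $W^{CWL}$ tuples. There are also trivially at most $2^{CUW}$ tuples. The smaller of these bounds is at most $2^{C\mathcal H}$.

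The remaining data of each corner can be chosen in at most $2M(2U+2d)^d$ ways. By (1), Lemma 5 applies with

$$T\le M^W2^{C\mathcal H},\qquad B\le(CL)^W,\qquad t\le CU .$$

There are therefore at most $M^W2^{C\mathcal H}$ types.

**Step 3: the integrals for a fixed type.** Consider one nonempty polytope. If $S'$ is a subset of the constraints of a vertex, let $c(S')$ be the mean of those vertices at which all constraints in $S'$ vanish. This point lies in the relative interior of the corresponding face. The type determines it as a fixed linear combination of the $x_v(\theta)$.

The barycentric subdivision has one simplex for each vertex $v$ and each ordering $j_1,\dots,j_d$ of its constraints. The vertices of this simplex are

$$c_k=c(\{j_{k+1},\dots,j_d\}),\qquad 0\le k\le d .$$

The matrix with entries $\nabla\ell_{j_l}\cdot(c_k-c_0)=\ell_{j_l}(c_k)$, $1\le l,k\le d$, is triangular with positive diagonal. Thus the sign of $\det(c_1-c_0,\dots,c_d-c_0)$ is determined by $\epsilon$ and the ordering.

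It follows that, for a fixed type, $\int_{Q_i}\phi_\theta\psi_i$ is a fixed polynomial in $\theta$ and the $x_v(\theta)$. Its degree is at most $L+1$ in the former and at most $d+r+1$ in the latter.

Each layer cuts a convex region into at most $(CN)^d$ parts. So the type contains at most $(CN)^{dL}(2U+2d)^d\le(2N)^{CL}$ corners with index $i$. Multiply $\int_{Q_i}\phi_\theta\psi_i-t_i$ by the positive product of the numbers $\Delta_v^{2(d+r+1)}$ over these corners. The result is a polynomial in $\theta$ of degree at most $(2N)^{CL}$.

By Lemma 4(1) and (1), each type contributes at most $M^W2^{C\mathcal H}$ vectors. Multiplying by the number of types proves the proposition. ∎

### 5.2 Networks with nonlinear pieces

For types (R) and (P), the integrals need not be rational in $\theta$. We recover them instead from exponentially many point values. This is affordable because the number of points enters the next lemma only to the power $W$.

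**Lemma 7.** *Suppose that $\sigma$ satisfies Condition 2 with type (R) or (P).*

1. *There is $K\le2^{C\mathcal H/W}$ such that, for every network $\phi$ and every $t$, each of the sets $\{\phi>t\}$ and $\{\phi<t\}$ meets every line in at most $K$ intervals.*
2. *For any $P$ pairs $(x_j,t_j)$, the vector $(1[\phi(x_j)>t_j])_{j\le P}$ takes at most $(P+1)^W2^{C\mathcal H}$ values.*

*Proof.* For type (R), use a common denominator in each layer. The frozen functions become quotients $F/G$ of polynomials of degree at most $(CN)^L$, and $G\ne0$ whenever the earlier layers follow the pattern. An inequality $F/G>\tau$ can then be written as $(F-\tau G)G>0$.

For type (P), the functions $g_j$ evaluated at the frozen pre-activations form a Pfaffian chain in $(x,\theta)$ of length at most $CU$. By induction over the layers, all degrees involved are at most $C^L$.

(1) Fix $\theta$ and a line. For every pattern, cut the line at the isolated points where a frozen pre-activation equals a breakpoint or the frozen output equals $t$. For type (R), also cut at the isolated zeros of the denominators. Between consecutive cuts, one pattern is valid throughout and $\phi-t$ has constant sign.

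The number of cuts is at most $2^{CU}$ for type (R), and at most $2^{CU^2}$ for type (P), by Lemma 4(3). For type (R) we may instead cut layer by layer. Each layer multiplies the number of intervals by at most $(CN)^{L+1}$, which gives the bound $(2N)^{CL^2}$. These estimates prove the claim.

(2) Choose one parameter for each vector. Raise the thresholds slightly to remove ties. Then perturb the biases, layer by layer, so that no pre-activation at any $x_j$ is a breakpoint. The vectors are now determined by membership in the sets

$$R_{j,\pi}=\{\theta:\text{ at }x_j,\text{ all frozen pre-activations lie in their open intervals and }\phi_\pi>t_j\}.$$

We apply Lemma 5 to these sets. Each is defined by at most $2U+1$ inequalities. Lemma 4 gives $B\le2^{C\mathcal H}$, where for type (P) the combined chain has length at most $CWU$.

The number of joint patterns at $W$ fixed points is at most $2^{CUW}$. For type (R), it is also at most $\big(CWN(CN)^L\big)^{WL}$, by Lemma 4(1) applied layer by layer. Hence $T\le(P+1)^W2^{C\mathcal H}$, and the claim follows. ∎

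The next lemma is an inverse inequality. It uses the fact that indicator functions are admissible tests when $s<1-1/p$.

**Lemma 8.** *Let $\gamma=1-1/p-s>0$. Suppose that $\phi$ is continuous, satisfies the conclusion of Lemma 7(1), and has $\|\phi\|_{W^{-s,p}(\Omega)}\le2$. Then, for every $A>0$,*

$$\int_{\Omega\cap\{|\phi|>A\}}|\phi|\le C\,(K^sA^{-\gamma})^{1/(1-\gamma)} .$$

*Proof.* Let $E=\Omega\cap\{\phi>A\}$. Translating one coordinate at a time gives

$$\|1_E(\cdot+y)-1_E\|_{L^1(\mathbb R^d)}\le\min\{2|E|,\,2dK|y|\}.$$

Since $0<sq<1$, we obtain the usual fractional perimeter estimate

$$\|1_E\|_{W^{s,q}}^q\le C|E|+C\int_{\mathbb R^d}\frac{\min\{|E|,K|y|\}}{|y|^{d+sq}}\,dy\le CK^{sq}|E|^{1-sq}.$$

Testing $\phi$ against $1_E$ now gives

$$A|E|\le\int_E\phi\le CK^s|E|^\gamma .$$

Thus $|E|\le(CK^s/A)^{1/(1-\gamma)}$, and substituting this on the right bounds $\int_E\phi$ as claimed. The same argument applies to $-\phi$. ∎

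**Proposition 9.** *Let $\sigma$ be of type (R) or (P). Let $\mathcal F$ consist either of the networks with $\|\phi\|_{W^{-s,p}}\le2$, where $s<1-1/p$, or of those with $\|\phi\|_{L^2}\le2^L$. If $1/\eta$ is a positive integer, then $\mathcal F$ is covered by at most $\eta^{-CW}2^{C\mathcal H}$ balls of radius $3\eta$ in $L^1(\Omega)$.*

*Proof.* There is an integer $A\le\eta^{-C}2^{C\mathcal H/W}$ such that $\int_{\Omega\cap\{|\phi|>A\}}|\phi|\le\eta$ for all $\phi\in\mathcal F$. In the first case this follows from Lemma 8. In the second case the integral is at most $4^L/A$.

Define

$$\widetilde\phi=-A+\eta\sum_{j=1}^{2A/\eta}1[\phi>-A+j\eta].$$

Then $\|\phi-\widetilde\phi\|_{L^1}\le2\eta$.

Let $\rho(x)$ round each coordinate of $x$ down to a multiple of $h=\eta/(4dAK)$. On any coordinate line, rounding changes the indicator of a superlevel set on a set of length at most $2Kh$. Rounding one coordinate at a time therefore gives

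$$\|\widetilde\phi-\widetilde\phi\circ\rho\|_{L^1}\le2A\cdot2dKh=\eta .$$

The function $\widetilde\phi\circ\rho$ is determined by

$$P\le(2A/\eta)(1+1/h)^d\le\eta^{-C}2^{C\mathcal H/W}$$

comparisons at fixed points with fixed thresholds. Lemma 7(2) bounds the number of such functions. ∎

**Remark.** The first case of Proposition 9 fails for $s>1-1/p$. Let $w\ne0$ be continuous, piecewise linear and compactly supported, with mean zero. For small fixed $a>0$, the functions $\delta^{-1-a}w((x_1-\frac12)/\delta)$ stay bounded in $W^{-s,p}$ as $\delta\to0$, because the $x_1$-marginals of test functions are Hölder continuous. They are ReLU networks of fixed size, yet their $L^1$ norms diverge. This is why Proposition 6 treats the integrals exactly.

### 5.3 Optimality of the super-convergence rate

*Proof of Theorem 2.* Divide $\Omega$ into $M=J^d$ equal cubes $Q_i$. Let $b_i$ be the function

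$$b(x)=\prod_{j=1}^d\big(x_j(1-x_j)\big)^{n+\lceil s\rceil+2}$$

rescaled to $Q_i$ and extended by zero. Put $\lambda_i(g)=\int gb_i\big/\int b_i^2$. Every sum $\sum_i\pm b_i$ is bounded by $1$ and has $W^{s,q}$ norm at most $CJ^s$. Choosing the signs to match those of the $\lambda_i(g)$ gives

$$\frac1M\sum_i|\lambda_i(g)|\le C\min\big\{J^s\|g\|_{W^{-s,p}},\ \|g\|_{L^1}\big\}. \tag{4}$$

For $\xi\in\{\pm1\}^M$, let $f_\xi=a\sum_i\xi_ib_i$, where $a=c_0J^{-n}$ is chosen so that $\|f_\xi\|_{W^{n,\infty}}\le1$. Then $\lambda_i(f_\xi)=a\xi_i$.

Suppose that $\mathcal E(N,L)<c_1J^{-n-s}$ for a small constant $c_1$, and choose networks $\phi_\xi$ within this distance of $f_\xi$. Note that $\|\phi_\xi\|_{W^{-s,p}}\le2$. For type (L), set $g_\xi=\phi_\xi$. For the other types, let $g_\xi$ be the center of a ball containing $\phi_\xi$ in Proposition 9, with $1/\eta=\lceil J^n/c_1\rceil$.

If $c_1$ is small enough, (4) gives

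$$\frac1M\sum_i|\lambda_i(g_\xi)-a\xi_i|\le\frac a4 .$$

Hence the sign vector of $(\lambda_i(g_\xi))_i$, with zero counted as negative, differs from $\xi$ in at most $M/4$ places. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most $2^Me^{-M/8}$ points. At least $e^{M/8}$ sign vectors must therefore occur.

Proposition 6 for type (L), or Proposition 9 for the other types, now gives

$$e^{M/8}\le M^{CW}2^{C\mathcal H}.$$

For every $\delta>0$ we have $W\log M\le W\log(W/\delta)+\delta M$. Together with (1), this forces $M\le C_*\mathcal H$.

Taking the least $J$ with $J^d>C_*\mathcal H$ contradicts our supposition. For this $J$,

$$\mathcal E(N,L)\ge c_1J^{-n-s}\ge c\,\mathcal H^{-(n+s)/d}.\qquad∎$$

## 6 Approximation Results for the Sine Activation

We first approximate $f$ uniformly by the mean of a network over two additional periodic inputs. We then replace these inputs by rapidly varying linear functions of $x$. In this section, $J_k$ denotes the Bessel function of order $k$.

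**Proposition 10.** *For every $f\in C(\Omega)$ and $\varepsilon>0$, there are positive integers $Q,R$ and real numbers $A,\tau,\omega,\eta$ such that the mean of*

$$F(x,y,z)=A\sin\Big(\frac\pi4+\sum_{j=1}^d\sin(x_j+Q^{j-1}y)+\tau\cos(Ry)+\omega\eta\sin z+\omega\sin(z+y+1)\Big)$$

*over $(y,z)\in[0,2\pi]^2$ is within $\varepsilon$ of $f(x)$, uniformly on $\Omega$.*

*Proof.* We may assume that $f=\sum_k\widehat f_ke^{ik\cdot x}$ is a real trigonometric polynomial with frequencies in $\mathbb Z^d$. Put

$$g(x)=\sin\Big(\frac\pi4+\sum_j\sin x_j\Big),\qquad\nu=(1,Q,\dots,Q^{d-1}).$$

**Step 1: choice of $Q$ and $R$.** The expansion $e^{i\sin t}=\sum_kJ_k(1)e^{ikt}$ gives

$$\widehat g_k=\frac{e^{i\pi/4}-(-1)^{k_1+\dots+k_d}e^{-i\pi/4}}{2i}\prod_{j=1}^dJ_{k_j}(1).$$

No coefficient vanishes, because the series for $J_k(1)$ is alternating with strictly decreasing terms. The function $a(y)=\sum_k(\widehat f_k/\widehat g_k)e^{-i(k\cdot\nu)y}$ is real, and

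$$\frac1{2\pi}\int_0^{2\pi}a(y)\,g(x+\nu y)\,dy=\sum_k\frac{\widehat f_k}{\widehat g_k}\sum_{l:\ l\cdot\nu=k\cdot\nu}\widehat g_l\,e^{il\cdot x}.$$

If $l\ne k$ and $l\cdot\nu=k\cdot\nu$, then the first nonzero coordinate of $l-k$ is divisible by $Q$. Since $\sum_l|\widehat g_l|<\infty$, the right side tends uniformly to $f$ as $Q\to\infty$.

Fix a large $Q$ and replace the integral by a Riemann sum. We obtain $R$ and real numbers $a_j$ such that

$$\Big\|f-\sum_{j=0}^{2R-1}a_j\,g(\cdot+\nu y_j)\Big\|_\infty\le\frac\varepsilon3,\qquad y_j=\frac{\pi j}R. \tag{5}$$

**Step 2: choice of $\eta$ and $\omega$.** Let $\rho(y)=|\eta+e^{i(y+1)}|$ and $\rho_j=\rho(y_j)$. As a function of $\eta$, the number $\rho_j$ is the square root of a quadratic with zeros $-e^{\pm i(y_j+1)}$. These $4R$ zeros are nonreal and distinct, because $\pi$ is irrational.

Analytic continuation around one zero changes the sign of exactly one $\rho_j$. Hence the functions $\eta\mapsto\rho_j$ are linearly independent. Each nonzero integer combination of them has at most countably many real zeros. We can therefore fix $\eta$ so that the positive numbers $\rho_j$ are linearly independent over $\mathbb Q$.

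Choose $\delta>0$ with $\delta|a_j|\sqrt{\rho_j}\le1$ for all $j$. By Kronecker's theorem, there is a sequence $\omega\to\infty$ along which

$$\cos(\omega\rho_j-\pi/4)\to\delta a_j\sqrt{\rho_j}\qquad\text{for all }j .$$

Recall that $J_0(t)=\sqrt{2/(\pi t)}\,(\cos(t-\pi/4)+o(1))$. We can thus fix $\omega$ so that, with $A_0=\delta^{-1}\sqrt{\pi\omega/2}$,

$$\sum_j|A_0J_0(\omega\rho_j)-a_j|\le\frac\varepsilon3. \tag{6}$$

**Step 3: choice of $\tau$ and $A$.** As a function of $z$, the sum $\eta\sin z+\sin(z+y+1)$ is a sinusoid of amplitude $\rho(y)$. Averaging first over $z$ shows that the mean of $F$ equals

$$\frac A{2\pi}\operatorname{Im}\int_0^{2\pi}J_0(\omega\rho(y))\,e^{i\Theta(x,y)}e^{i\tau\cos(Ry)}\,dy,\qquad\Theta=\frac\pi4+\sum_j\sin(x_j+Q^{j-1}y).$$

The critical points of $\cos(Ry)$ are the $y_j$, and they are nondegenerate. By stationary phase, $y_j$ contributes the factor $R^{-1}\sqrt{2\pi/\tau}\,e^{i(-1)^j(\tau-\pi/4)}$.

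Let $\tau\to\infty$ through $\pi/4+2\pi\mathbb N$, and set $A=A_0R\sqrt{2\pi\tau}$. The mean of $F$ then converges, uniformly in $x$, to

$$\sum_jA_0J_0(\omega\rho_j)\,g(x+\nu y_j).$$

Together with (5) and (6), this proves the proposition. ∎

*Proof of Theorem 3.* Take $F$ from Proposition 10 with accuracy $\varepsilon/2$, and let $\overline F(x)$ be its mean. Define

$$\phi_\Lambda(x)=F(x,\Lambda x_1,\sqrt2\,\Lambda x_1).$$

Each of the $d+3$ inner terms is a multiple of the sine of an affine function of $x$, so $\phi_\Lambda$ has the required form.

Expand $F$ in its uniformly convergent Fourier series in $(y,z)$. Since $\sqrt2$ is irrational, the Riemann–Lebesgue lemma shows that $\phi_\Lambda\to\overline F$ weak-* in $L^\infty(\Omega)$ as $\Lambda\to\infty$. The functions $\phi_\Lambda$ are bounded by $|A|$. The test functions in the definition of the norm form a precompact subset of $L^1(\Omega)$, because $s>0$. Hence $\|\phi_\Lambda-\overline F\|_{W^{-s,p}}\to0$, which proves the first assertion.

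For the negative assertions, take $f(x)=f_0(x_1)$, where $f_0$ is smooth, strictly increasing, and not analytic at $1/2$.

A network with one hidden layer of size $N$ satisfies $P(\partial_1)\phi=0$ for some nonzero polynomial $P$ of degree at most $2N+1$. After normalizing the coefficients and passing to a subsequence, every distributional limit of such networks satisfies an equation of the same kind. If $f$ were such a limit, then $f_0$ would be analytic.

Finally, suppose that $\phi_j=A_j\sin g_j+B_j\to f$ uniformly, where each $g_j$ has one hidden layer of size $N$. Restrict to a line in the $x_1$ direction, and put $v_0=f_0(1/2)$. For some $r>0$ and all large $j$, the interval $[B_j-|A_j|,B_j+|A_j|]$ contains $[v_0-2r,v_0+2r]$. The function $v\mapsto\arcsin((v-B_j)/A_j)$ is then univalent on the complex disc $|v-v_0|<2r$.

Normalize this function affinely to $h_j$, with $h_j(v_0)=0$ and $h_j'(v_0)=1$. Normalized univalent functions form a compact family [15], so a subsequence converges locally uniformly to a univalent function $h$.

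On a fixed interval around $1/2$ we have $|\phi_j-v_0|<r$ for large $j$. There $g_j$ stays in one interval of monotonicity of the sine, so $h_j\circ\phi_j$ is an affine function of $g_j$. By the one-layer case, the limit $h\circ f_0$ is analytic. Then $f_0$ is analytic at $1/2$, a contradiction. ∎

## 7 Conclusion

The super-convergence formula $(NL)^{-2(n-m)/d}$ extends to all negative $m$. For piecewise linear activations, no amount of oscillation or cancellation improves its exponent. For the other common activations, the classical lower bounds persist when $s<1-1/p$, and they persist for every $s$ under an exponential bound on the $L^2$ norm. For the sine activation, $d+4$ neurons already give arbitrary accuracy.

Two questions are not settled here. First, for types (R) and (P) with $s\ge1-1/p$, which includes $H^{-1}$, we have no lower bound for completely unrestricted networks. By Theorem 2(c), beating the stated bound would require networks whose $L^2$ norm exceeds $2^L$. Second, for type (P) our upper and lower exponents differ.

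## Appendix A. Verification of the two conditions

Every activation in Table 1 satisfies Condition 1 by the results of [25]. Types (L) and (R) are immediate from the definitions. For type (P), the following chains suffice.

- **Sigmoid, SiLU, dSiLU, Softplus, Mish.** Take $g_1=\mathrm{Sigmoid}$, $g_2=\mathrm{Softplus}$ and $g_3=\tanh g_2$. Then $g_1'=g_1(1-g_1)$, $g_2'=g_1$ and $g_3'=(1-g_3^2)g_1$.
- **Tanh.** Take $g_1=\tanh$, with $g_1'=1-g_1^2$.
- **Arctan.** Take $g_1=(1+t^2)^{-1}$ and $g_2=\arctan$, with $g_1'=-2tg_1^2$ and $g_2'=g_1$.
- **GELU.** Take the Gaussian density $g_1$ and its distribution function $g_2$, with $g_1'=-tg_1$ and $g_2'=g_1$.
- **ELU, CELU, SELU.** One exponential suffices.
- **SRS**, with parameters for which it has no pole. Take $g_1=e^{-t/\beta}$ and $g_2=(t/\alpha+g_1)^{-1}$, with $g_2'=(g_1/\beta-1/\alpha)g_2^2$.
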